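# Gradient ascent certifiably unlearns in high dimensions: a sharp threshold in the adversary's knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning in the proportional regime $p\sim n$ relies on Newton steps, and so on a Hessian as large as the training set. The certificates are proved against an adversary who holds every training record. We determine how much the adversary must know before a cheap first-order method stops working. Our adversary has unlimited computation and knows the population, the $m$ deleted records, and any $b$ bits about the retained records. For regularized generalized linear models with known feature covariance, the threshold is $m(b+n)\approx np$, up to logarithmic factors. Below it, one calibrated ascent step on the deleted records, followed by a little Gaussian noise, makes both the adversary's advantage and the loss of accuracy vanish. For a ridge penalty and isotropic features this is plain gradient ascent and takes time $O(mp)$. It removes $n/\mathrm{polylog}(n)$ records at once, even if the adversary is handed the retrained model. Above the threshold, an explicit test that uses about $n/m$ retained feature vectors defeats every accurate procedure that stores $O(mn)$ bits. For moderate $m$ we also find the exact trade-off curve against an adversary who holds a given set of records. It is Gaussian.

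## 1 Introduction and theoretical contributions

**Overview:** An unlearning procedure updates a trained model so that it no longer reveals a set of deleted records. A common method in practice is gradient ascent on those records, which is cheap but carries no certificate. The methods that do carry certificates in high dimensions use the Hessian of the training loss, or the retained data themselves.

**Algorithms in theory:** Guo et al. (2020) and Sekhari et al. (2021) certified a noisy Newton step in low dimensions. For $p\sim n$, Zou et al. (2025) certified up to about $n^{1/3}$ deletions with several Newton steps. Pandey et al. (2025), our starting point, recast certification as a hypothesis test and showed that one step suffices for up to about $n^{1/4}$ deletions. Shang et al. (2026) reach linearly many deletions by returning to the retained data after each one. Kuang and Xia (2026) treat repeated releases in fixed dimension. The Hessian-free method of Qiao et al. (2025) stores one $p$-vector per record. When $p\sim n$, all of these keep an object as large as the training set.

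**The question:** The test of Pandey et al. is conditional on the data, so its adversary holds all $np$ feature entries. An actual attacker or auditor may hold the deleted records, many shadow models, and a few leaked records. How much must the adversary know before the large stored object becomes necessary?

**Certifiability:** We keep the hypothesis test and let the adversary learn an *arbitrary* $b$-bit function of the retained data. The retrained model costs $O(n\log n)$ bits, and $k$ retained records cost $O(kn\log n)$ bits.

**Performance:** One ascent step, with a step size computed from the training leverages, is certified and accurate when $m(b+n)\le np/\mathrm{polylog}(n)$ (Theorems 1 and 2). The step need not land near the retrained model. Its error can be of order $\sqrt m$, while the noise has vanishing variance per coordinate. The usual sensitivity argument therefore gives nothing. We show instead that the error is *unpredictable* to the adversary.

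**The Gaussian curve:** Against an adversary holding $k$ records, and for $m$ up to nearly $n^{1/6}$, the exact trade-off curve is asymptotically Gaussian (Theorem 3). In the isotropic ridge case with $k=o(n)$, its parameter is a product of the deleted residuals and the leaked leverages.

**Optimality:** When $mk\gg n\log n$, a simple statistic built from $k$ retained feature vectors exposes *every* accurate procedure with $O(mn)$ bits of memory (Theorem 4). Up to logarithms, no procedure with that much memory tolerates a better informed adversary than the ascent step does.

**Comparison with Pandey et al. (2025):** Their certificate is stronger in kind. It holds against a fully informed adversary, and for all requests simultaneously. Ours holds against a bounded adversary, for a request chosen independently of the data. We also assume more smoothness and concentration, and a known or publicly estimated covariance. For $m$ beyond $\sqrt n$, we compare with a simulator that sees only the retained data, in place of the noisy retrained model. In exchange, the number of deletions grows from $n^{1/4}$ to nearly $n$, and the stored state shrinks from $p^2$ numbers to $n+p$. Theorem 4 shows that the bound on the adversary cannot be dropped.

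**Comparison with other work:** Mavrothalassitis et al. (2025) show that ascent methods can fail to approach the retrained model. Melamed et al. (2025) show that an ascent step approximately restores optimality conditions on nearly orthogonal data. Neither gives an indistinguishability guarantee. Cherapanamjeri et al. (2025) and Radić et al. (2026) prove memory lower bounds when the guarantee must hold on every dataset. Lu et al. (2025) weaken the adversary in a different way, by limiting it to what the system stores.

**Ideas that we borrow:** Uncertainty about other records is used as a source of privacy by Bassily et al. (2013) and Leemann et al. (2023). Counting an adversary's knowledge in bits follows Maurer (1992), and Lemma 7 is a Gaussian analogue of the leftover hash lemma (Impagliazzo et al., 1989). Lemma 5 uses the leave-one-out method (El Karoui et al., 2013; Rahnama Rad and Maleki, 2020). Our step size is built from a trace that also appears in the adjustments of Bellec (2022). The attack is a second-order relative of tracing attacks (Dwork et al., 2015).

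## 2 The machine unlearning problem

**Data:** The dataset $D$ consists of i.i.d. records $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]$, with $n/p\to\gamma\in(0,\infty)$. The matrix $X$ has rows $x_i^\top$. A set used as a subscript selects records.

**RERM training:** With the penalty level absorbed into $r$, the trained model is
$$\hat\beta=\arg\min_\beta L(\beta),\qquad L(\beta)=r(\beta)+\sum_{i=1}^n\ell(y_i,x_i^\top\beta).$$
Dots denote derivatives of $\ell$ in its second argument. We write
$$a_i=\dot\ell(y_i,x_i^\top\hat\beta),\qquad d_i=\ddot\ell(y_i,x_i^\top\hat\beta),\qquad H=\nabla^2L(\hat\beta).$$

**Requests and retraining:** The request $M$ is a uniformly random $m$-subset of $[n]$, independent of everything else. The retained set is $I=[n]\setminus M$, and $\hat\beta_{\setminus M}$ is the fit on $D_I$. Our positive results hold for every fixed $M$.

**Procedures:** A procedure with memory $s$ stores a string $T\in\{0,1\}^s$ computed from $D$. This string includes whatever is kept of the model. On a request it outputs $\tilde\beta=\mathcal U(T,M,D_M)$. Both stages may use shared random coins and may depend on the population.

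## 3 Formal definitions of certifiability and accuracy

### 3.1 Hypothesis testing with bounded knowledge

A *reference* is a randomized function $R\in\mathbb R^p$ of $(M,D_I)$. It carries no information about the deleted records. A *$b$-bit leak* is a possibly randomized function $V$ of $(M,D_I)$ with at most $2^b$ values. The adversary sees $M$, $D_M$, $V$ and a released vector. It tests
$$\mathrm H_0:\ \text{the release is }R\qquad\text{against}\qquad \mathrm H_1:\ \text{the release is }\tilde\beta .$$
It is not given the model from before the deletion, which depends on the deleted records.

**Definition 1 (Advantage).**
$$\mathrm{Adv}_b(R)=\sup_{V}\ \mathrm{TV}\big((M,D_M,V,R),\,(M,D_M,V,\tilde\beta)\big),$$
where the supremum is over all $b$-bit leaks.

**Relation to Gaussian certifiability:** The trade-off function $\mathcal T(\alpha)$ of a testing problem is the least type II error at type I error $\alpha$. In our problem $\mathcal T(\alpha)\ge1-\alpha-\mathrm{Adv}_b(R)$, so vanishing advantage means that no test beats guessing. The Gaussian curve $f_\varepsilon(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\varepsilon)$ is the trade-off function between $N(u,\sigma^2\mathbb I)$ and $N(u',\sigma^2\mathbb I)$ when $\|u-u'\|=\varepsilon\sigma$ (Dong et al., 2022).

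The $(\phi,\varepsilon)$-Gaussian certifiability of Pandey et al. asks for $\mathcal T\ge f_\varepsilon$ given $D$, with probability $1-\phi$. It implies $\mathrm{Adv}_b\le\phi+2\Phi(\varepsilon/2)-1$ for every $b$.

### 3.2 A measure of accuracy

**Definition 2 (Generalization error divergence; Zou et al., 2025).** For a fresh record $(x_0,y_0)$,
$$\mathrm{GED}=\mathbb E\Big[\,\big|\ell(y_0,x_0^\top\tilde\beta)-\ell(y_0,x_0^\top\hat\beta_{\setminus M})\big|\ \Big|\ D,M\Big].$$

## 4 Ascent-based machine unlearning: theoretical guarantees

### 4.1 The unlearning mechanism

Let $\Sigma$ be the covariance of the features.

**Training step:** Store $\hat\beta$ and the $n$ weights $w_i=d_i(1-d_i\,x_i^\top H^{-1}x_i)\in[0,d_i]$.

**Ascent step:** Put $\theta=\sum_{i\in I}w_i$, and let $W$ be the unique solution of
$$\theta\,\Sigma\,(W-\hat\beta)+\nabla r(W)-\nabla r(\hat\beta)=\sum_{j\in M}a_jx_j. \tag{1}$$

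**Randomization step:** Release $\tilde\beta=W+\sigma g$, where $g\sim N(0,\mathbb I_p)$ and $0<\sigma\le1$.

**The ridge example:** Equation (1) is a mirror ascent step on the deleted loss. If $r=\lambda\|\beta\|^2/2$ and $\Sigma=\mathbb I/p$, it is ordinary gradient ascent:
$$W=\hat\beta+\frac1{\lambda+\theta/p}\sum_{j\in M}\nabla_\beta\,\ell(y_j,x_j^\top\hat\beta).$$

**Two references:** The first is $R_{\rm re}=\hat\beta_{\setminus M}+\sigma g$, the reference of Pandey et al. The second, $R_{\rm sim}$, fills the slots $M$ with fresh records from the population, trains, and unlearns those records. Testing against $R_{\rm sim}$ amounts to telling the true deleted records from records that were never used.

### 4.2 Assumptions on the loss functions and the data

All constants are independent of $n$.

**(A1) Regularizer:** $r(\beta)=\sum_kr_k(\beta_k)$ with $r_k\in C^4$, $0<\nu\le r_k''\le C$, and $|r_k'(0)|,|r_k'''|,|r_k''''|\le C$.

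**(A2) Loss:** $\ell(y,\cdot)$ is convex and $C^4$. Its derivatives of orders two, three and four are bounded by $C$.

**(B1) Features:** $\mathbb Ex=0$, and $\sqrt p\,x$ satisfies a log-Sobolev inequality with constant $C$.

**(B2) Responses:** $\dot\ell(y,0)$ has sub-exponential norm $\|\dot\ell(y,0)\|_{\psi_1}\le C$.

Assumption (B1) covers Gaussian features with $\|\Sigma\|\le C/p$, and their centered images under Lipschitz maps. The model need not be well specified. The lower bound alone uses one more condition.

**(C) Nondegeneracy:** Up to a function of $y$, we have $\ell(y,u)=\varphi(u)-yu$ for a fixed $\varphi$ with $\varphi''>0$. Also $\Sigma\succeq c\,\mathbb I/p$ and $\mathbb E[1/\mu(x)]\le C$. Here $\mu(x)=\mathbb E[\,|y-y'|\mid x]$, where $y'$ is a conditionally independent copy of $y$ given $x$.

Under such features, logistic regression and linear regression with Gaussian noise satisfy all the assumptions when $\|\beta^*\|=O(\sqrt p)$.

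### 4.3 Theoretical guarantees

We write $\tilde O$ to hide powers of $\log n$. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$. Assumptions (A1), (A2), (B1) and (B2) hold throughout.

**One ascent step is certified:**

**Theorem 1.** *For all $m$, $b$ and $\sigma\le 1$,*
$$\mathrm{Adv}_b(R_{\rm sim})=\tilde O\Big(\frac{\sqrt{m(b+n)}}{\sigma^2n}\Big),\qquad 
\mathrm{Adv}_b(R_{\rm re})=\tilde O\Big(\frac{\sqrt{m(b+n)}}{\sigma^2n}+\frac m{\sigma^2\sqrt n}\Big).$$

**Theorem 2.** *W.o.p., $\mathrm{GED}=\tilde O\big(\sigma+\sqrt{m/n}\big)$.*

**Intuition:** In the ridge example with $m=1$ and step size $\kappa$, the step leaves an error close to $a_j(\kappa\mathbb I-H_{-j}^{-1})x_j$, where $H_{-j}$ is the retained Hessian. The step size centers the matrix in parentheses. That matrix fluctuates in about $p^2$ directions, and $b\ll p^2$ bits say little about its action on an independent vector $x_j$. Each record then leaks about $(b+n)/n^2$ in squared Hellinger distance, and these contributions add.

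**The exact curve is Gaussian:** Fix $K\subset I$ with $|K|=k$. Let $d_i^\circ$, $w_i^\circ$ and $H^\circ$ be computed from the retrained fit, and put
$$J_K=\Big(\sum_{i\in I\setminus K}w^\circ_i\Big)\Sigma+\sum_{i\in K}d_i^\circ x_ix_i^\top+\nabla^2r(\hat\beta_{\setminus M}).$$
Let the adversary's *view* consist of $D_M$, $D_K$ and a summary. The summary lists $\hat\beta_{\setminus M}$, $\sum_Iw_i^\circ$, $\sum_{I\setminus K}w_i^\circ$ and $\mathrm{tr}(\Sigma (H^\circ)^{-1})$, all rounded down to multiples of $n^{-3}$.

**Theorem 3.** *Suppose $m^3\le\sigma^2n^{1/2-c}$ for a fixed $c>0$. Let $\mathcal T$ be the trade-off function between $R_{\rm re}$ and $\tilde\beta$, conditional on the view. For each $\alpha\in(0,1)$, we have $\mathcal T(\alpha)-f_{\varepsilon_K}(\alpha)\to0$ in probability, where*
$$\varepsilon_K^2=\frac1{\sigma^2}\Big(\sum_{j\in M}a_j^2\Big)\,\mathrm{tr}\big[\Sigma\,(J_\emptyset^{-1}-J_K^{-1})^2\big].$$
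*In the ridge example with $k=o(n)$, write $J_\emptyset^{-1}=\kappa\mathbb I$ and $h_i=\kappa d_i^\circ/(1+\kappa d^\circ_i)$. Then*
$$\varepsilon_K^2=\frac{\kappa^2}{\sigma^2p}\Big(\sum_{j\in M}a_j^2\Big)\Big(\sum_{i\in K}h_i^2+o_P(k)\Big).$$

**No small-memory procedure does better:** Define the centered label rank $\psi_j=\mathbb E[\operatorname{sign}(y_j-y_j')\mid x_j,y_j]$. In logistic regression it equals $y_j-\mathbb E[y_j\mid x_j]$. Let $K$ be a uniformly random $k$-subset of $I$. On a release $\beta$, the attack computes
$$\xi(\beta)=\sum_{i\in K}\big[(x_i^\top\beta)(x_i^\top v)-\beta^\top\Sigma v\big],\qquad v=\sum_{j\in M}\psi_jx_j .$$

**Theorem 4.** *Assume (C). There are constants $c_1,C_1>0$ with the following property. Let $m=o(n)$, $k\le n/2$ and $mk/(n\log n)\to\infty$. Take any procedure with memory $O(mn)$ whose GED tends to zero in probability. Consider the test that declares $\mathrm H_1$ when*
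$$\|\beta\|\le C_1\sqrt n\quad\text{and}\quad\xi(\beta)\le-c_1mk/n .$$
*Both of its error probabilities tend to zero, uniformly over all references. Consequently $\inf_R\mathrm{Adv}_b(R)\to1$ for some $b=O(kn\log n)$.*

**The threshold:** Let $b\le np$, $m=o(n)$ and $\zeta=m(b+n)/(np)$.

- If $\zeta\le1$, take $\sigma=\zeta^{1/6}$. The ascent step has both $\mathrm{Adv}_b(R_{\rm sim})$ and GED of order $\tilde O(\zeta^{1/6})$. It needs $O(n\log n)$ bits, because rounding the stored numbers to $n^{-3}$ moves $W$ by $O(1/n)$ w.o.p.
- If $\zeta/\log^2n\to\infty$, take $k\asymp b/(n\log n)$. Every accurate procedure with $O(mn)$ bits has advantage tending to one.

## 5 Conclusion

In the proportional regime, a large stored state is needed for certification only when the number of deletions times the adversary's knowledge exceeds the size of the dataset. Below that point a single ascent step suffices. This also limits auditing. An auditor who holds far fewer than $n/m$ retained records cannot detect what the step leaves behind, while one who holds somewhat more can.

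We have not closed the logarithmic gap. Data-dependent requests, repeated releases and nonconvex losses remain open.

## Appendix A: Preliminaries

Constants $c,C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. We use three standard facts.

**(F1) Concentration:** The log-Sobolev inequality tensorizes. So every function $f$ of $X$ that is 1-Lipschitz in Frobenius norm satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ct^2/p}$ for all real $t$ (Ledoux, 2001). In particular $\|\Sigma\|\le C/p$, and a net argument gives $\|X\|\le C_0$ w.o.p.

**(F2) Quadratic forms:** For a fixed matrix $Z$ and independent features $x,x'$, the Hanson–Wright inequality of Adamczak (2015) gives
$$\|x^\top Zx-\mathrm{tr}(\Sigma Z)\|_{\psi_1}+\|x^\top Zx'\|_{\psi_1}\le C\|Z\|_F/p.$$
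Any variable with $\|Q\|_{\psi_1}\le c$ satisfies $\mathbb Ee^Q\le\exp(\mathbb EQ+C\|Q\|_{\psi_1}^2)$.

**(F3) Distances:** Let $\mathrm{Hel}^2=\int(\sqrt f-\sqrt{f'})^2$. Then $\mathrm{Hel}$ is a metric that decreases under processing, and $\mathrm{TV}^2\le\mathrm{Hel}^2\le\chi^2$. If two laws share the marginal of one component, $\mathrm{Hel}^2$ is the average of its conditional values given that component. If $g$ is independent of $(Y,u,u')$, then
$$\mathrm{Hel}^2\big((Y,u+\sigma g),(Y,u'+\sigma g)\big)\le\mathbb E\min\{2,\|u-u'\|^2/(4\sigma^2)\}. \tag{2}$$
If $u'$ is an independent copy of $u$, Gaussian integration gives
$$1+\chi^2(u+\sigma g\,\|\,\sigma g)=\mathbb E\exp(\langle u,u'\rangle/\sigma^2). \tag{3}$$

### A.1 The effect of a few records on the ascent step

Consider a dataset of at most $n$ records and a fixed request $M$. Let $S\subset M$ have size $1\le q\le n^{1/6}$. Drop $S$ from both the dataset and the request. Mark the resulting objects with a circle: $L^\circ,\beta^\circ,d_i^\circ,H^\circ,\theta^\circ,W^\circ$. Define
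$$G^\circ=(H^\circ)^{-1},\qquad\tau^\circ=\mathrm{tr}(\Sigma G^\circ),\qquad J^\circ=\theta^\circ\Sigma+\nabla^2r(W^\circ),$$
$$A^\circ=\Big(\sum_{i\in I}d_i^\circ x_ix_i^\top-\theta^\circ\Sigma\Big)G^\circ .$$
All of these are independent of $D_S$.

For $\tau\ge0$, the map $a\mapsto a-\dot\ell(y,x^\top\beta-\tau a)$ has derivative at least one. Let $a(z;\beta,\tau)$ be its zero, so that $|a(z;\beta,\tau)|\le|\dot\ell(y,x^\top\beta)|$. Put $a_j^\circ=a(z_j;\beta^\circ,\tau^\circ)$.

**Lemma 5.** *The following hold w.o.p.*

1. *$\max_i|a_i|=\tilde O(1)$, $\|\hat\beta\|=\tilde O(\sqrt n)$, and $\|W-\hat\beta\|+\|\hat\beta_{\setminus M}-\hat\beta\|=\tilde O(\sqrt m)$.*
2. *For $j\in S$ we have $|a_j-a_j^\circ|=\tilde O(q^2/\sqrt n)$. In Euclidean norm,*
$$W=W^\circ+(J^\circ)^{-1}A^\circ\sum_{j\in S}a_j^\circ x_j+\tilde O(q^3/\sqrt n).$$
3. *Let $S=\{j\}$, and let $Z$ be a matrix of norm $O(1)$ computed from the other records. Simultaneously for all values of the label $y_j$ with $|\dot\ell(y_j,0)|\le\log^2n$,*
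$$x_j^\top ZH^{-1}x_j=\frac{\mathrm{tr}(\Sigma ZG^\circ)}{1+d_j\tau^\circ}+\tilde O(n^{-1/2}),\qquad \mathrm{tr}(\Sigma ZH^{-1})=\mathrm{tr}(\Sigma ZG^\circ)+\tilde O(n^{-1/2}).$$

*Proof.* We work on the event that $\|X\|\le C_0$ and $\max_i|\dot\ell(y_i,0)|\le\log^2n$.

**Step 1, norms:** Strong convexity gives $\|\hat\beta\|\le\|\nabla L(0)\|/\nu=\tilde O(\sqrt n)$. The same holds for the fit on any subsample.

Let $\beta_{-i}$ minimize the objective $L_{-i}$ that omits record $i$. Since $\nabla L_{-i}(\hat\beta)=-a_ix_i$, monotonicity of the gradient gives $a_i\,x_i^\top(\hat\beta-\beta_{-i})\le0$. Since $\dot\ell$ is nondecreasing, $|a_i|\le|\dot\ell(y_i,x_i^\top\beta_{-i})|$. This is $\tilde O(1)$ because $x_i$ is independent of $\beta_{-i}$.

By strong convexity, both $\|W-\hat\beta\|$ and $\|\hat\beta_{\setminus M}-\hat\beta\|$ are at most $\|\sum_{j\in M}a_jx_j\|/\nu\le C\|a_M\|$. This proves part 1, which applies to the circled objects too.

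**Step 2, the fit:** Put $v=\sum_{j\in S}a_jx_j$ and $\eta=q^2/\sqrt n\le1$. If $u$ is independent of $D_S$, then
$$|u^\top v|\le\max_j|a_j|\sum_{j\in S}|u^\top x_j|=\tilde O(q\|u\|/\sqrt n). \tag{4}$$
Hence $\|Zv\|_4^2=\tilde O(\eta)$ for any matrix $Z$ that is independent of $D_S$ and has $O(n)$ rows and norm $O(1)$. By Taylor's theorem,
$$\|\nabla L^\circ(\beta^\circ-G^\circ v)+v\|\le C\|X_{S^c}G^\circ v\|_4^2+C\|G^\circ v\|_4^2=\tilde O(\eta).$$
Also $\nabla L^\circ(\hat\beta)+v=0$. Strong convexity now gives
$$\delta:=\hat\beta-\beta^\circ=-G^\circ v+\tilde O(\eta). \tag{5}$$
So $\|\delta\|=\tilde O(q)$, and $\|\delta\|_\infty$, $\|X_{S^c}\delta\|_\infty$ and $\|X_I\delta\|_4^2$ are all $\tilde O(\eta)$.

By (5) and (F2), $x_j^\top\hat\beta=x_j^\top\beta^\circ-\tau^\circ a_j+\tilde O(\eta)$ for $j\in S$. Therefore $|a_j-a_j^\circ|=\tilde O(\eta)$.

**Step 3, the step size:** For $d\in[0,C]^{S^c}$ and $e\in[\nu,C]^p$, define
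$$\Theta(d,e)=\sum_{i\in I}\Big[d_i-d_i^2\,x_i^\top\big(X_{S^c}^\top\mathrm{diag}(d)X_{S^c}+\mathrm{diag}(e)\big)^{-1}x_i\Big].$$
Evaluated at the second derivatives of $\ell$ and $r$ at $\beta^\circ$, it equals $\theta^\circ$. Evaluated at those at $\hat\beta$, it equals $\theta+O(q)$, since omitting $S$ changes the inverse by a bounded matrix of rank at most $q$.

Each first partial derivative of $\Theta$ is a sum of $O(1)$ traces of products of bounded matrices, with one factor of rank one. So it is $O(1)$. The second derivative in a direction $(d',e')$ is a sum of $O(1)$ such traces with two factors taken from $\mathrm{diag}(d')$ and $\mathrm{diag}(e')$. So it is $O(\|d'\|^2+\|e'\|^2)$.

Now $d_i-d_i^\circ=\dddot\ell(y_i,x_i^\top\beta^\circ)\,x_i^\top\delta+O((x_i^\top\delta)^2)$, and likewise for $r''$. It follows that
$$\theta-\theta^\circ=u^\top\delta+O(\|\delta\|^2+q)$$
for some $u$ independent of $D_S$ with $\|u\|=O(\sqrt n)$. By (4) and (5), $|\theta-\theta^\circ|=\tilde O(q^2)$.

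**Step 4, the output:** Since $\nabla L(\hat\beta)=0$, equation (1) says that $W$ is the zero of the $\nu$-strongly monotone map
$$\Psi(w)=\theta\Sigma(w-\hat\beta)+\nabla r(w)+\sum_{i\in I}\dot\ell(y_i,x_i^\top\hat\beta)x_i.$$
Put $u=(J^\circ)^{-1}A^\circ v$. Subtract the circled identity $\Psi^\circ(W^\circ)=0$ and expand:
$$\begin{aligned}\Psi(W^\circ+u)={}&(\theta-\theta^\circ)\Sigma(W^\circ+u-\hat\beta)+J^\circ u+\Big(\sum_{i\in I}d_i^\circ x_ix_i^\top-\theta^\circ\Sigma\Big)\delta\\&+O(\|u\|_4^2+\|X_I\delta\|_4^2).\end{aligned}$$
The first term is $\tilde O(q^2\cdot n^{-1}\cdot\sqrt n)=\tilde O(\eta)$. The next two cancel up to $\tilde O(\eta)$ by (5), and the remainder is $\tilde O(\eta)$. So $W=W^\circ+u+\tilde O(\eta)$. Replacing each $a_j$ by $a_j^\circ$ proves part 2.

**Step 5, the Hessian:** Let $q=1$ and write $H=\tilde H+d_jx_jx_j^\top$. The sup-norm bounds after (5) give $\|\tilde H-H^\circ\|=\tilde O(n^{-1/2})$. The first claim of part 3 follows from (F2) and the identity
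$$H^{-1}x_j=\tilde H^{-1}x_j/(1+d_jx_j^\top\tilde H^{-1}x_j).$$
The second follows because $H^{-1}-\tilde H^{-1}$ is bounded and has rank one. For $q=1$, Steps 2 and 5 use only linear and quadratic forms in $x_j$ whose coefficients do not involve $y_j$. Hence the estimates are uniform in the label. ∎

### A.2 The leftover matrix is centered and concentrated

**Lemma 6.** *Fix numbers $d_i\in[0,C]$ and a symmetric matrix $P$ with $\nu\mathbb I\preceq P\preceq C\mathbb I$. For $X$ with at most $n$ rows, define*
$$G=\Big(\sum_id_ix_ix_i^\top+P\Big)^{-1},\qquad w_i=d_i(1-d_ix_i^\top Gx_i),\qquad\theta=\sum_iw_i,$$
$$A(X;d,P)=\Big(\sum_id_ix_ix_i^\top-\theta\Sigma\Big)G.$$
*Then $\|A\|\le C$, and $X\mapsto A$ is $C$-Lipschitz in Frobenius norm. If the rows are i.i.d. features, then $\|\mathbb EA\|_F\le C$.*

*Proof.* Let $\mathsf D=\mathrm{diag}(d)$. The derivative of $G$ in a direction $X'$ is $-G(X'^\top\mathsf DX+X^\top\mathsf DX')G$, and $\|\mathsf D^{1/2}XG^{1/2}\|\le1$. So $G$ is $C$-Lipschitz.

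By the Woodbury identity, the $w_i$ are the diagonal entries of
$$\mathsf D^{1/2}(\mathbb I+\mathsf D^{1/2}XP^{-1}X^\top\mathsf D^{1/2})^{-1}\mathsf D^{1/2}.$$
This matrix is $C$-Lipschitz by the same computation. So $0\le\theta\le Cn$ and $\theta$ is $C\sqrt n$-Lipschitz. The first two claims follow from $A=\mathbb I-(P+\theta\Sigma)G$ and $\|\Sigma\|_F\le C/\sqrt p$.

Let $G_{-i}$ omit row $i$. The Sherman–Morrison formula gives $d_ix_ix_i^\top G=w_ix_ix_i^\top G_{-i}$. Therefore
$$A=\sum_iw_i(x_ix_i^\top-\Sigma)G_{-i}+\sum_iw_i\Sigma(G_{-i}-G).$$
Fix $Z$ with $\|Z\|_F=1$. By (F2), $\mathbb E|\langle Z,(x_ix_i^\top-\Sigma)G_{-i}\rangle|\le C/p$. Also $\|\Sigma(G_{-i}-G)\|_F\le C/p$, because $G_{-i}-G$ has rank one. Summing over $i$ gives $|\langle Z,\mathbb EA\rangle|\le C$. ∎

### A.3 A bounded adversary cannot predict the leftover

**Lemma 7.** *Let $X$ have at most $n$ i.i.d. feature rows. Let $Y$ depend arbitrarily on $X$ and take at most $e^\Lambda$ values, where $\Lambda\ge p$. Let $t\ge1$. For each value $\mathsf y$ of $Y$, suppose we are given:*

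- *a $C$-Lipschitz map $X\mapsto B_{\mathsf y}(X)\in\mathbb R^{p\times p}$ with $\|B_{\mathsf y}\|\le C$ and $\|\mathbb EB_{\mathsf y}(X)\|_F^2\le C\Lambda/p$;*
- *a function $a_{\mathsf y}$ of one record with $a_{\mathsf y}^2\le t\sigma^2$.*

*Let the record $z=(x,y)$, the noise $g$ and the pair $(X,Y)$ be independent. Then*
$$\mathrm{Hel}^2\big((Y,z,\ a_Y(z)B_Y(X)x+\sigma g),\ (Y,z,\sigma g)\big)\le Ct^2\Lambda/p^2 .$$

*Proof.* We may assume that $t^2\Lambda/p^2$ is below a small constant. Then so is $t^2/p$. The values of $Y$ with probability below $e^{-2\Lambda}$ have total mass at most $e^{-\Lambda}\le\Lambda/p^2$. Fix any other value $\mathsf y$. Write $B=B_{\mathsf y}(X)$, and let $\mathbb E_*$ and $\mathbb P_*$ refer to the law given $Y=\mathsf y$. Under that law let $B'$ be an independent copy of $B$.

By (3), given $z$ and with $a=a_{\mathsf y}(z)$,
$$1+\chi^2=\mathbb E_*\exp\big(a^2\langle Bx,B'x\rangle/\sigma^2\big)=\sum_{l\ge0}\frac{(a^2/\sigma^2)^l}{l!}\big\|\mathbb E_*(Bx)^{\otimes l}\big\|^2 .$$
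This increases with $a^2$, so we may replace $a^2/\sigma^2$ by $t$. Now average over $x$, using (F2) and $\|B^\top B'\|_F\le C\sqrt p$:
$$1+\mathbb E_z\chi^2\le e^{Ct^2/p}\,\mathbb E_*e^{tQ},\qquad Q=\langle B\Sigma,B'\rangle .$$

**The mean of $Q$:** Conditioning multiplies expectations of nonnegative variables by at most $e^{2\Lambda}$. By Jensen's inequality and (F1), every matrix $Z$ satisfies
$$\langle Z,\mathbb E_*B-\mathbb EB\rangle\le2\Lambda+C\|Z\|_F^2/p .$$
Optimizing over $Z$, and using the bound on $\mathbb EB$, gives $\|\mathbb E_*B\|_F^2\le C\Lambda/p$. Hence $\mathbb E_*Q\le\|\Sigma\|\,\|\mathbb E_*B\|_F^2\le C\Lambda/p^2$.

**The tails of $Q$:** Fix $B$, and note that $\|B\Sigma\|_F\le C/\sqrt p$. If $B'$ had its unconditional law, $Q$ would have mean $O(\sqrt\Lambda/p)$ and be sub-Gaussian at scale $C/p$. Therefore, for $u\ge0$,
$$\mathbb P_*\big(|Q|>C(\sqrt\Lambda+u)/p\big)\le2e^{2\Lambda}e^{-2(\sqrt\Lambda+u)^2}\le2e^{-u^2}.$$
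So $\|Q\|_{\psi_1}\le C\sqrt\Lambda/p$ under $\mathbb P_*$.

By (F2), $\mathbb E_*e^{tQ}\le\exp(Ct^2\Lambda/p^2)$. The lemma follows from $\mathrm{Hel}^2\le\chi^2$ by averaging over $\mathsf y$. ∎

## Appendix B: Proofs of the guarantees for the ascent step

In this appendix $M$ is fixed. To *round* a number means to truncate it to $[-n^2,n^2]$ and round it down to a multiple of $n^{-3}$. Bars denote rounded values, and objects computed from them.

### B.1 Proof of Theorem 1

**Step 1, one record:** Fix a leak $V$ and $j\in M$. Let $W^{(j)}$ denote $W^\circ$ for $S=\{j\}$. We claim that
$$\mathrm{Hel}^2\big((V,D_M,W+\sigma g),(V,D_M,W^{(j)}+\sigma g)\big)=\tilde O\Big(\frac{b+n}{\sigma^4n^2}\Big). \tag{6}$$
Condition on $D_{M\setminus j}$. We may assume $\|X_{M\setminus j}\|\le C_0$. Let $Y$ consist of $V$ and the rounded values of $(d_i^\circ)_{i\ne j}$, $\beta^\circ$, $W^\circ$, $\theta^\circ$ and $\tau^\circ$. Then $(X_I,Y)$ is independent of $z_j$, and $Y$ takes at most $e^\Lambda$ values with $\Lambda=b+Cn\log n$.

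For each value $\mathsf y$, use the rounded numbers it contains to define
$$B_{\mathsf y}(X_I)=\big(\bar\theta\Sigma+\nabla^2r(\bar W)\big)^{-1}\,A\Big(X_I;\ \bar d_I,\ \sum_{l\in M\setminus j}\bar d_lx_lx_l^\top+\nabla^2r(\bar\beta)\Big).$$
For fixed $\mathsf y$, everything here except $X_I$ is deterministic. So Lemma 6 verifies the conditions of Lemma 7 on $B_{\mathsf y}$. Let $a_{\mathsf y}(z)$ be $a(z;\bar\beta,\bar\tau)$, clipped at a sufficiently large power of $\log n$.

W.o.p. the clipping and truncation are inactive, and rounding changes each of $W^\circ$, $a_j^\circ$ and $(J^\circ)^{-1}A^\circ$ by $O(1/n)$ in norm. By Lemma 5 with $q=1$,
$$W=\bar W+a_Y(z_j)B_Y(X_I)x_j+\tilde O(n^{-1/2}),\qquad W^{(j)}=\bar W+O(1/n).$$
By (2), dropping the two error terms costs $\tilde O(1/(\sigma^2n))$ in $\mathrm{Hel}^2$. The vector $\bar W$ is a function of $Y$. Lemma 7 with $t=\tilde O(\sigma^{-2})$ and the triangle inequality now give (6).

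**Step 2, all records:** Let $f(w\mid V,D_M)$ be the conditional density of $W+\sigma g$. Let $f_j(w\mid V,D_{M\setminus j})$ be that of $W^{(j)}+\sigma g$.

Let $D_M'$ be the fresh records used by $R_{\rm sim}$. Given $(V,D_M,D_M')$, the release has density $f(\cdot\mid V,D_M)$ under $\mathrm H_1$ and $f(\cdot\mid V,D_M')$ under $\mathrm H_0$. Given $V$, all the records in $D_M$ and $D_M'$ are i.i.d. So the squared Hellinger distance between the two hypotheses is at most
$$2\,\mathbb E\int\mathrm{Var}\big(\sqrt{f(w\mid V,D_M)}\ \big|\ V\big)\,dw\ \le\ 2\sum_{j\in M}\mathbb E\int\big(\sqrt f-\sqrt{f_j}\big)^2dw.$$
The inequality is the Efron–Stein inequality, which applies because $f_j$ does not depend on $z_j$. Each summand is the left side of (6). Since $\mathrm{TV}\le\mathrm{Hel}$, this proves the bound for $R_{\rm sim}$.

**Step 3, the retrained reference:** Both references are independent of $D_M$. It therefore suffices to show
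$$\mathrm{TV}\big((D_I,R_{\rm sim}),(D_I,R_{\rm re})\big)=\tilde O\big(m/(\sigma^2\sqrt n)\big).$$
We may assume that $\sigma^2\sqrt n$ exceeds a large power of $\log n$. Let $W_l$ solve (1) when the first $l$ fresh records are added to $D_I$ and then unlearned. Then $W_0=\hat\beta_{\setminus M}$ and $W_m+\sigma g=R_{\rm sim}$.

Condition on $D_I$ and the first $l-1$ fresh records. By Lemma 5, w.o.p.
$$W_l=W_{l-1}+a(z)Bx+\tilde O(n^{-1/2}).$$
Here $z=(x,y)$ is the $l$th fresh record, $B$ is now a fixed matrix of norm $O(1)$, and $a$ is clipped at $\tilde O(1)$.

For an independent copy $z'$, put $Q=a(z)a(z')\,x^\top B^\top Bx'$. Then
$$\mathbb EQ=\|B\,\mathbb E[a(z)x]\|^2\le\|B\|^2\|\Sigma\|\,\mathbb Ea^2=\tilde O(1/n),$$
and $\|Q\|_{\psi_1}=\tilde O(n^{-1/2})$ by (F2). By (3), the $\chi^2$ divergence of $a(z)Bx+\sigma g$ from $\sigma g$ is $\tilde O(1/(\sigma^4n))$. Together with (2), step $l$ costs $\tilde O(1/(\sigma^2\sqrt n))$ in total variation. Summing over $l$ finishes the proof. ∎

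**Remark on an estimated covariance:** Suppose (1) uses a fixed positive semidefinite $\tilde\Sigma$ with $\|\tilde\Sigma\|\le C/p$. Lemma 5 holds with $\tilde\Sigma$ in $J^\circ$ and $A^\circ$. In Lemma 6 only the bound on the mean changes, by at most $Cn\|\tilde\Sigma-\Sigma\|_F$. So Theorem 1 holds with $b$ replaced by $b+n^3\|\tilde\Sigma-\Sigma\|_F^2$. The sample covariance of $N$ independent unlabeled features has $\mathbb E\|\tilde\Sigma-\Sigma\|_F^2\le C/N$. Thus a public sample of size $mn\,\mathrm{polylog}(n)/\sigma^4$ is enough.

### B.2 Proof of Theorem 2

Put $e=\tilde\beta-\hat\beta_{\setminus M}$. By (A2), the absolute difference of the two losses is at most
$$\big(|\dot\ell(y_0,0)|+C|x_0^\top\hat\beta_{\setminus M}|+C|x_0^\top e|\big)\,|x_0^\top e|.$$
By part 1 of Lemma 5, w.o.p. we have $\mathbb E[(x_0^\top\hat\beta_{\setminus M})^2\mid D]=\tilde O(1)$ and $\mathbb E[(x_0^\top e)^2\mid D]=\tilde O(\sigma^2+m/n)$. The Cauchy–Schwarz inequality gives the result. ∎

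### B.3 Proof of Theorem 3

**Step 1, the predictable part:** Apply Lemma 5 with $S=M$. Then $W^\circ=\beta^\circ=\hat\beta_{\setminus M}$, $J^\circ=J_\emptyset$, and $(J^\circ)^{-1}A^\circ=J_\emptyset^{-1}-G^\circ$. Split this last matrix as $\Gamma+B$, where $\Gamma=J_\emptyset^{-1}-J_K^{-1}$ and
$$B=J_K^{-1}-G^\circ=J_K^{-1}A\Big(X_{I\setminus K};\ d^\circ_{I\setminus K},\ \sum_{i\in K}d_i^\circ x_ix_i^\top+\nabla^2r(\beta^\circ)\Big).$$
With $v^\circ=\sum_{j\in M}a_j^\circ x_j$, we obtain
$$W=\hat\beta_{\setminus M}+\Gamma v^\circ+\sum_{j\in M}a_j^\circ Bx_j+\tilde O(m^3/\sqrt n).$$
Up to $O(1/n)$, the first two terms equal the vector $\bar\beta+\bar\Gamma\bar v$, which is a function of the view.

**Step 2, removing the rest:** We remove the terms $a_j^\circ Bx_j$ one at a time, starting with the last. For term $j$, condition on $D_K$ and $D_{M\setminus j}$. Let $Y$ consist of the summary, the rounded $d_i^\circ$, and the rounded partial sum $\sum_{l<j}a_l^\circ Bx_l$. Then $(X_{I\setminus K},Y)$ is independent of $z_j$, and we may take $\Lambda=Cn\log n$.

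Define $B_{\mathsf y}$ by inserting the rounded values in the formula for $B$, and define $a_{\mathsf y}$ as in Section B.1. Lemmas 6 and 7, with (2), show that removing term $j$ costs $\tilde O(1/(\sigma^2\sqrt n))$ in total variation, jointly with the view. The total cost, including the remainder in Step 1, is $\tilde O(m^3/(\sigma^2\sqrt n))=o(1)$.

**Step 3, the curve:** By Markov's inequality, the conditional laws of $\tilde\beta$ and $R_{\rm re}$ given the view are within $\delta=o_P(1)$ in total variation of
$$N(\bar\beta+\bar\Gamma\bar v,\sigma^2\mathbb I)\qquad\text{and}\qquad N(\bar\beta,\sigma^2\mathbb I).$$
With $\varepsilon=\|\bar\Gamma\bar v\|/\sigma$, this gives
$$f_\varepsilon(\alpha+\delta)-\delta\le\mathcal T(\alpha)\le f_\varepsilon(\alpha-\delta)+\delta .$$
The curves $f_\varepsilon$ are convex with values in $[0,1]$, so they are equicontinuous at $\alpha$. They are also uniformly Lipschitz in $\varepsilon$. By (F2) and Lemma 5,
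$$\|\Gamma v^\circ\|^2=\sum_{j\in M}a_j^2\,\mathrm{tr}(\Sigma\Gamma^2)+\tilde O(m^3/\sqrt n).$$
So $\varepsilon-\varepsilon_K=o_P(1)$, which proves the first claim.

**Step 4, the ridge example:** Let $J'=\kappa^{-1}\mathbb I+\sum_{i\in K}d_i^\circ x_ix_i^\top$. Since $\|J_K-J'\|=O(k/n)$, we have $\|J_K^{-1}-J'^{-1}\|_F=O(k/\sqrt n)=o(\sqrt k)$.

The nonzero eigenvalues of $\kappa\mathbb I-J'^{-1}$ are $\kappa^2u/(1+\kappa u)$, where $u$ runs over the nonzero eigenvalues of
$$\mathrm{diag}(d^\circ_K)^{1/2}X_KX_K^\top\mathrm{diag}(d^\circ_K)^{1/2}.$$
By (F2), $\mathbb E\|X_KX_K^\top-\mathbb I\|_F^2\le Ck^2/n=o(k)$. The Hoffman–Wielandt inequality then gives $\|\Gamma\|_F^2=\kappa^2\sum_{i\in K}h_i^2+o_P(k)$. ∎

## Appendix C: Proof of Theorem 4

Here "w.h.p." means with probability tending to one. The hypotheses force $m\to\infty$. W.h.p. $\|X\|\le C_0$ and $\|y\|^2\le Cn$, and hence $\|\hat\beta\|^2+\sum_ia_i^2\le Cn$.

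We generate $(M,K)$ as follows. Split $[n]$ uniformly at random into $N_1$ and $N_2$, with $|N_2|=\lfloor n/2\rfloor$. Then draw $M\subset N_1$ and $K\subset N_2$ uniformly. This gives the correct joint law. In Steps 2–4 we condition on the split and put
$$\Delta=\sum_{i\in N_2}(x_ix_i^\top-\Sigma),$$
so that $\|\Delta\|\le C$ w.h.p.

**Step 1, accuracy keeps the output near $\hat\beta$:** Let $e=\tilde\beta-\hat\beta_{\setminus M}$ and $u=x_0^\top e$. Given $x_0$ and the two models, the loss difference is affine in $y_0$ with slope $-u$. Its conditional mean absolute value is therefore at least $|u|\mu(x_0)/2$. For fixed $e$,
$$\mathbb E\big[|u|\mu(x_0)\big]\ge\frac{(\mathbb E|u|^{1/2})^2}{\mathbb E[1/\mu(x_0)]}\ge\frac{c\|e\|}{\sqrt p}.$$
The last step is the Paley–Zygmund inequality, with $\mathbb Eu^2\ge c\|e\|^2/p$ and $\mathbb Eu^4\le C\|e\|^4/p^2$. So vanishing GED gives $\|e\|=o_P(\sqrt n)$.

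Since $M$ is uniform, we also have $\|\hat\beta_{\setminus M}-\hat\beta\|\le C\|a_M\|=O_P(\sqrt m)$. Hence there is a deterministic sequence $\rho\to0$, with $\rho\ge e^{-m}$, such that w.h.p.
$$\|\tilde\beta-\hat\beta\|\le\rho\sqrt n. \tag{7}$$

**Step 2, the trained model carries a signal:** For $j\in N_1$ put $F_j=x_j^\top\Delta\hat\beta$. We show that w.h.p.
$$\sum_{j\in N_1}\psi_jF_j\le-cn. \tag{8}$$
Let $\tau=\mathrm{tr}(\Sigma H^{-1})$. Apply part 3 of Lemma 5 to each $i\in N_2$, with $Z=p\Sigma$ and with $Z=\mathbb I$. This gives
$$\mathrm{tr}(\Sigma\Delta H^{-1})=\sum_{i\in N_2}\big[x_i^\top\Sigma H^{-1}x_i-\mathrm{tr}(\Sigma^2H^{-1})\big]=-\mathrm{tr}(\Sigma^2H^{-1})\sum_{i\in N_2}\frac{d_i\tau}{1+d_i\tau}+o(1).$$
We have $\tau\ge c$ and $\mathrm{tr}(\Sigma^2H^{-1})\ge c/p$. Since $\|X\hat\beta\|^2\le Cn$, at least half of the $i\in N_2$ have $|x_i^\top\hat\beta|\le C$, and hence $d_i\ge c$. So $\mathrm{tr}(\Sigma\Delta H^{-1})\le-c$ w.h.p.

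Regard $\hat\beta$ as a function of real-valued labels. Differentiating $\nabla L(\hat\beta)=0$ gives $\partial\hat\beta/\partial y_j=H^{-1}x_j$. So, when $\|X\|\le C_0$, the vector $F$ is $C$-Lipschitz in each label, and $\partial F_j/\partial y_j=x_j^\top\Delta H^{-1}x_j$.

Apply part 3 of Lemma 5 to $j\in N_1$ with $Z=\Delta$. The matrix $G^\circ$ does not depend on $y_j$. So w.h.p., for all $j\in N_1$, we have $\partial F_j/\partial y_j\le-c$ throughout the interval $\mathcal Y=\{y:|y-\varphi'(0)|\le\log^2n\}$.

Let $\mathbb E_j$ average over $y_j$ given all the other data. With $y,y'$ independent draws of that label,
$$\begin{aligned}\mathbb E_j[\psi_jF_j]&=\tfrac12\mathbb E_j\big[\operatorname{sign}(y-y')(F_j(y)-F_j(y'))\big]\\&\le-\tfrac c2\mu(x_j)+C\,\mathbb E_j\big[|y-y'|\,\mathbf 1\{y\notin\mathcal Y\text{ or }y'\notin\mathcal Y\}\big].\end{aligned}$$
The last term has mean $o(1)$. Also $\mathbb E\mu\ge1/\mathbb E[1/\mu]\ge c$ and $\mathbb E\mu^2\le C$. Therefore $\sum_j\mathbb E_j[\psi_jF_j]\le-cn$ w.h.p.

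It remains to bound the fluctuations. Given $X$, the operators $\Pi_j=\mathrm{Id}-\mathbb E_j$ are commuting orthogonal projections. Put $t_j=\psi_jF_j$. For $l\ne j$ we have $\Pi_lt_j=\psi_j\Pi_lF_j$ and $|\psi_j|\le1$. So, with expectations conditional on $X$,
$$\mathbb E[\Pi_jt_j\cdot\Pi_lt_l]=\mathbb E[\Pi_j\Pi_lt_j\cdot\Pi_j\Pi_lt_l]\le\tfrac12\mathbb E(\Pi_lF_j)^2+\tfrac12\mathbb E(\Pi_jF_l)^2 .$$
On $\{\|X\|\le C_0\}$, summing over $j$ and $l$ gives
$$\mathbb E\Big(\sum_j\Pi_jt_j\Big)^2\le\mathbb E\|F\|^2+\sum_l\mathbb E\|\Pi_lF\|^2\le C\Big(n+\sum_i\mathbb E[y_i^2\mid x_i]\Big).$$
So $\sum_j\Pi_jt_j=O_P(\sqrt n)$, and (8) follows.

**Step 3, a small memory cannot cancel the signal:** We show that w.h.p.
$$\langle\tilde\beta,\Delta v\rangle\le-cm. \tag{9}$$
Let $\mathbb E_M$ average over $M\subset N_1$. Put $v_0=\mathbb E_Mv$ and $\tilde v=v-v_0$. When $\|X_{N_1}\|\le C_0$, the formulas for sampling without replacement give
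$$\|v_0\|\le Cm/\sqrt n,\qquad\mathbb E_M[\tilde v\tilde v^\top]\preceq\frac m{|N_1|}\sum_{j\in N_1}\psi_j^2x_jx_j^\top\preceq\frac{Cm}n\,\mathbb I. \tag{10}$$
Fix a $\rho\sqrt n$-net of the ball of radius $C\sqrt n$ with $(C/\rho)^p=e^{O(mn)}$ points. Let $\check\beta$ be the net point closest to $\hat\beta$. Then
$$\langle\tilde\beta,\Delta v\rangle=\langle\hat\beta,\Delta v_0\rangle+\langle\tilde\beta-\hat\beta,\Delta v_0\rangle+\langle\check\beta,\Delta\tilde v\rangle+\langle\tilde\beta-\check\beta,\Delta\tilde v\rangle .$$
The first term is at most $-cm$ by (8). The second is $O(\rho m)$ by (7) and (10). The third is $O_P(\sqrt m)$ by (10), since $\check\beta$ and $\Delta$ do not depend on $M$.

For the fourth term, condition on $D_{N_1}$ and on the procedure's coins. The state $\varsigma=(T,\check\beta)$ has $e^{O(mn)}$ possible values. For each fixed value, define
$$u_{\varsigma,M}=\mathcal U(T,M,D_M)-\check\beta$$
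if this vector has norm at most $2\rho\sqrt n$, and $u_{\varsigma,M}=0$ otherwise. For fixed $\varsigma$ these vectors do not depend on $D_{N_2}$. Consider the seminorm
$$\|\Delta\|_\varsigma=\big(\mathbb E_M\langle u_{\varsigma,M},\Delta\tilde v\rangle^2\big)^{1/2}.$$
By (10), $\|\Delta\|_\varsigma\le C\rho\sqrt m\,\|\Delta\|_F$. So $\|\Delta\|_\varsigma$ is a $C\rho\sqrt m$-Lipschitz function of $X_{N_2}$ on the set $\{\|X_{N_2}\|\le C_0\}$. By (F2) and the independence of the rows,
$$\mathbb E\|\Delta\|_\varsigma^2\le\frac{Cn}{p^2}\,\mathbb E_M\big[\|u_{\varsigma,M}\|^2\|\tilde v\|^2\big]\le C\rho^2m.$$

Extend this function from that set to all matrices with the same Lipschitz constant. The extension agrees with the original w.o.p., so its median is at most $C\rho\sqrt m$. By (F1), for every large constant $C'$, it exceeds $C'\rho m$ with probability at most $2\exp(-cC'^2mp)$. Choose $C'$ large enough for a union bound over all states. Then w.h.p. the realized state satisfies $\|\Delta\|_\varsigma\le C'\rho m$.

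The request is independent of the data and the coins. So Markov's inequality and (7) show that the fourth term is $O_P(\rho m)$. This proves (9).

**Step 4, the test under $\mathrm H_1$:** Condition on everything except $K$. By (9), w.h.p.
$$\mathbb E_K\,\xi(\tilde\beta)=\frac k{|N_2|}\langle\tilde\beta,\Delta v\rangle\le-\frac{2c_1mk}n$$
for a constant $c_1>0$. The vector $v$ is independent of $X_{N_2}$, and $\|v\|\le C_0\sqrt m$ w.h.p. Hence $\max_{i\in N_2}(x_i^\top v)^2\le Cm\log n/n$ w.h.p., and
$$\mathrm{Var}_K\,\xi(\tilde\beta)\le\frac k{|N_2|}\|X\tilde\beta\|^2\max_{i\in N_2}(x_i^\top v)^2\le\frac{Cmk\log n}n=o\big((mk/n)^2\big).$$
Also $\|\tilde\beta\|\le C_1\sqrt n$ w.h.p. by (7). So the test declares $\mathrm H_1$ w.h.p.

**Step 5, the test under $\mathrm H_0$:** Given $(M,D_I,K,R)$, the vector $v$ has mean zero and covariance at most $m\Sigma$, because $\mathbb E[\psi_j\mid x_j]=0$ and $|\psi_j|\le1$. The conditional second moment of $\xi(R)$ is thus at most
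$$\frac{Cm}p\big\|(X_K^\top X_K-k\Sigma)R\big\|^2 .$$
Given $(M,D_I,R)$, the set $K$ is uniform in $I$. On the event $\{\|R\|\le C_1\sqrt n,\ \|X_I\|\le C_0\}$ we therefore have $\mathbb E_K\|X_KR\|^2\le Ck$ and $\|k\Sigma R\|^2\le Ck$. By Chebyshev's inequality, the test declares $\mathrm H_1$ with probability at most $Cn/(mk)+o(1)=o(1)$. This bound does not depend on $R$.

**Step 6, the size of the leak:** Let $V$ list the $k$ vectors $x_i$, $i\in K$, with rounded entries. This takes $O(kn\log n)$ bits. When $\|\beta\|\le C_1\sqrt n$, rounding changes $\xi(\beta)$ by $O(k\sqrt m/n^2)=o(1)$ w.h.p. So the test can be run from $V$, and $\inf_R\mathrm{Adv}_b(R)\to1$. ∎
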